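# Greedy Strategies against the Adaptive Optimum in Stochastic Submodular and Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *stochastic monotone submodular maximization*, we select $k$ items with independent random states so as to maximize the expected value of a submodular function. The *non-adaptive greedy algorithm* observes no states, while an optimal adaptive policy observes each selected item before choosing the next. The continuous greedy algorithm is also non-adaptive and obtains a fraction $1-\frac1e-\epsilon$ of the adaptive optimum. For ordinary greedy, the best known guarantee is $\frac12(1-e^{-2})\approx0.432$, due to D'Angelo, Poddar and Vinci. We ask whether ordinary greedy really loses anything beyond its classical factor $1-\frac1e\approx 0.632$.

We show that it does, and that the loss is small: its worst-case ratio lies between $0.577$ and $0.608$. We then study *adaptive influence maximization* in the independent cascade model with myopic feedback. On every graph, both the non-adaptive and the adaptive greedy algorithm obtain more than $0.42$ times the adaptive optimum. The factors previously stated were $0.316$ and $0.393$, respectively, and we observe that their proofs use an inequality that does not hold.

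## 1 Introduction

For maximizing a monotone submodular function under a cardinality constraint, the greedy algorithm has approximation ratio $1-\frac1e$ [13]. In Stochastic Monotone Submodular Maximization (SMSM) [2, 3], each item has a random state that is revealed when the item is selected. The expected value is still submodular, so greedy keeps its guarantee against the best *set* of $k$ items. A stronger benchmark is the best *adaptive policy*, whose choices may depend on the states seen so far.

Asadpour and Nazerzadeh [2] proved that the two benchmarks differ by a factor of at most $\frac{e}{e-1}$. This gives greedy a guarantee of $(1-\frac1e)^2\approx0.399$ against adaptive policies. They also proved that the randomized continuous greedy algorithm obtains $1-\frac1e-\epsilon$. D'Angelo, Poddar and Vinci [8] compared ordinary greedy directly with the adaptive optimum and raised its guarantee to $0.432$. To our knowledge, the only known upper bound is the value $1-\frac1e$ inherited from deterministic instances, and the question of whether greedy attains it has not been studied.

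The same comparison arises in influence maximization [12] with *myopic feedback* [10], where a policy sees only which out-neighbours each seed activates. This problem is not a special case of SMSM, since the spread also depends on edges that are never observed. Peng and Chen [15] showed that the ratios of the non-adaptive and the adaptive greedy algorithm lie between $\frac14(1-\frac1e)\approx0.158$ and $\frac{e^2+1}{(e+1)^2}\approx0.607$. The lower bounds stated in [8] are $0.316$ and $0.393$, respectively.

### Our Contribution

For SMSM, we prove that non-adaptive greedy has ratio at least $\frac{97}{168}>0.577$ for every $k$ (Theorem 1). We also prove that its worst-case ratio is at most $\frac{11e-2}{11e+16}<0.608$, even with binary states (Theorem 2). Thus ordinary greedy is strictly weaker than continuous greedy under a cardinality constraint, although their ratios coincide on deterministic instances. The interval containing the ratio shrinks from $[0.432,0.633]$ to $[0.577,0.608]$. We do not determine the exact constant.

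The difficulty is that the optimal policy may select the same items as greedy and then exploit their states. We bound this advantage by perturbing the greedy solution in two directions. We remove its items at the rates at which the policy selects them, and we add independent runs of the policy. One unknown quantity appears with opposite signs in the two resulting inequalities, so it can be eliminated.

For influence maximization with myopic feedback, we prove that both greedy algorithms have ratio at least $\rho\approx0.4205$ (Theorem 3). Weight each node by the probability that the optimal policy seeds it, and let $X$ be the weight of the nodes that reach a target $z$ in the live-edge graph. Our main tool is the inequality
$$\mathbb E[\min\{X,c\}]\ \ge\ (1-e^{-c})\cdot\mathbb P[\text{the policy activates }z]\qquad\text{for all }c>0.$$
Theorem 3 also implies the two influence maximization factors stated in [8], whose proofs have a gap (Remark 2).

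### Related Work

**Stochastic Submodular Optimization.** As in [2, 8], we describe the optimal policy by its selection probabilities. Our removal process is a multilinear extension argument in the style of [2, 6], run backwards from the greedy solution. The idea that independent samples of an adaptive solution must accumulate value was used by Agarwal, Assadi and Khanna [1] for stochastic submodular cover. Our hard instance combines the geometrically decreasing decoys of the classical example for greedy [13] with a random outcome that identifies the useful items, a device that also appears in [1].

Udwani [16] proved that, in online submodular welfare maximization, non-adaptive greedy keeps its deterministic guarantees against an adaptive benchmark. By Theorem 2, no such transfer holds under a cardinality constraint. Adaptivity gaps under more general constraints are studied in [5, 11].

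**Adaptive Influence Maximization.** Chen, Peng, Schoenebeck and Tao [7] compare the two greedy algorithms with each other and with the non-adaptive optimum. For recent work on full-adoption feedback, see [9]. We use the reverse reachable sets of Borgs et al. [4]. Combining two independent samples along the queries of a decision tree is a standard technique, used for example in [14, 15].

### Organization of the Paper

Sections 2 and 3 give the lower and the upper bound for SMSM. Section 4 defines the influence maximization problem, and Section 5 analyzes its greedy algorithms. Section 6 lists open problems. All lemmas are proved in the appendix.

## 2 The Efficiency of the Non-adaptive Greedy Algorithm: Stochastic Submodular Maximization

Let $[n]=\{1,\dots,n\}$ be a set of items with independent non-negative states $\theta=(\theta_1,\dots,\theta_n)$. The objective $f:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ is monotone and satisfies $f(u\vee v)+f(u\wedge v)\le f(u)+f(v)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. We assume $\mathbb E[f(\theta)]<\infty$. For a vector $u$ and a set $S$, let $u(S)$ agree with $u$ on $S$ and be zero elsewhere. Put $F(S):=\mathbb E[f(\theta(S))]$.

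An *adaptive policy* selects $k$ distinct items one at a time, seeing the state of each. Its value is $\mathbb E[f(\theta(U))]$, where $U$ is the selected set, and $OPT_A$ denotes the optimal value. The *non-adaptive greedy algorithm* starts from $S_0=\emptyset$ and obtains $S_t$ by adding an item $i\notin S_{t-1}$ that maximizes $F(S_{t-1}\cup\{i\})$.

**Theorem 1.** *For every instance of SMSM, $F(S_k)\ge\frac{97}{168}\,OPT_A$.*

We may assume $f(0)=0$, since subtracting $f(0)$ can only decrease the ratio. Write $f(u\mid v):=f(u\vee v)-f(v)$. Monotonicity and submodularity give
$$f(u\mid v)\ge f(u\mid w)\ \text{ for }v\le w,\qquad f(u\vee u'\mid v)\le f(u\mid v)+f(u'\mid v).\tag{1}$$
For a random vector $Y$, let $\Delta(i\mid Y):=\mathbb E[f(e^i\mid Y)]$, where $e^i$ is a copy of $\theta(\{i\})$ that is independent of everything else. For $i\notin S$ we have $F(S\cup\{i\})-F(S)=\Delta(i\mid\theta(S))$, so $F$ is submodular. Rename the items so that $S_t=[t]$, and let $\delta_t:=F(S_t)-F(S_{t-1})$. Then $\delta_1\ge\dots\ge\delta_k\ge0$.

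**Runs of the Optimal Policy.** Fix a deterministic optimal policy $\pi$. (If the optimum is not attained, read $OPT_A$ below as the value of an arbitrary deterministic policy.) Let $x_i$ be the probability that $\pi$ selects $i$, so that $\sum_ix_i=k$. A *run* is a vector $Z=\hat\theta(U)$, where $\hat\theta$ is an independent copy of $\theta$ and $U$ is the set that $\pi$ selects under $\hat\theta$. Thus $\mathbb E[f(Z)]=OPT_A$. The following bound is standard [2, 8].

**Lemma 1.** *If $Y$ is independent of the run $Z$, then $\mathbb E[f(Z(T)\mid Y)]\le\sum_{i\in T}x_i\,\Delta(i\mid Y)$ for every $T\subseteq[n]$.*

### 2.1 Two Perturbations of the Greedy Solution

Fix $t\le k$ and let $S:=S_t$. Split a run $Z$ into $B:=Z(S)$ and $C:=Z([n]\setminus S)$, and define
$$H:=\mathbb E[f(\theta(S)\vee C)],\qquad \mu:=\sum_{i\in S}x_i\,\Delta(i\mid\theta(S)\vee C).$$
In $H$, the part $C$ was chosen in response to states that are independent of $\theta(S)$. Hence $OPT_A-H$ measures what the policy gains from seeing the true states of $S$. The first lemma below comes from removing items of $S$, and the second from adding copies of $B$.

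**Lemma 2.** $\displaystyle OPT_A-H+\frac\mu2\le\sum_{i\in S}x_i\delta_i.$

**Lemma 3.** *For every integer $m\ge1$,* $\displaystyle m\,(OPT_A-H)\le H-F(S)+\frac{m(m+1)}2\,\mu.$

### 2.2 Proof of Theorem 1

Let $\alpha_m:=\frac{m+1}{m+2}$ and $\beta_m:=1+\frac1{m(m+2)}$. Adding $m(m+1)$ times Lemma 2 to Lemma 3 eliminates $\mu$ and gives
$$OPT_A\le F(S)+\alpha_m\sum_{i\in S}x_i\delta_i+\beta_m\,(H-F(S)).\tag{2}$$

Take a threshold $p\ge\delta_k$, and let $t<k$ be the number of indices $i$ with $\delta_i>p$. By the greedy rule, $\Delta(i\mid\theta(S_t))\le\delta_{t+1}\le p$ for all $i\notin S_t$. Lemma 1 then gives $H-F(S_t)\le p\,(k-\sum_{i\le t}x_i)$. Substituting in (2), we obtain
$$OPT_A\le\sum_{i=1}^k\Big(\beta_mp+\mathbf 1[p<\delta_i]\,\big(\delta_i+x_i(\alpha_m\delta_i-\beta_mp)\big)\Big).\tag{3}$$
If $\delta_k=0$, the choice $p=0$, $m=1$ gives $OPT_A\le\frac53F(S_k)$, which suffices. Otherwise, rescale $f$ so that $\delta_k=1$.

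We now average (3) over $p$. Let $p_1:=\frac87$ and $p_2:=\frac{168}{71}$. We use $m=1$ for $p\in[1,p_1]$ and $m=2$ for $p\in(p_1,p_2]$. The corresponding coefficients $(\alpha(p),\beta(p))$ are $(\frac23,\frac43)$ and $(\frac34,\frac98)$. For $d\ge1$, put $\bar d:=\min\{d,p_2\}$ and
$$A(d):=\int_1^{\bar d}\frac{\alpha(p)}{p^2}\,dp,\qquad Q(d):=\int_1^{\bar d}\frac{\beta(p)}p\,dp.$$
Direct computation gives
$$A(p_2)=\frac23+\frac1{12p_1}-\frac3{4p_2}=\frac1{p_2},\qquad Q(p_2)=\frac98\ln p_2+\frac5{24}\ln p_1=0.9967\ldots<1.\tag{4}$$
Integrating (3) against $dp/p^2$ on $[1,p_2]$ yields
$$\Big(1-\frac1{p_2}\Big)OPT_A\le\sum_{i=1}^k\Gamma(\delta_i,x_i),\qquad\Gamma(d,x):=Q(p_2)+d-\frac d{\bar d}+x\big(dA(d)-Q(d)\big).$$
Since $1-\frac1{p_2}=\frac{97}{168}$ and $\sum_i\delta_i=F(S_k)$, it remains to show that $\Gamma(d,x)\le d$ for all $d\ge1$ and $x\in[0,1]$. As $\Gamma$ is affine in $x$, three cases suffice.

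* If $x=0$, the claim follows from $Q(p_2)<1\le d/\bar d$.
* If $x=1$ and $d\ge p_2$, then $\Gamma(d,1)=d$ by (4).
* If $x=1$ and $d\le p_2$, we need $J(d):=dA(d)-Q(d)\le1-Q(p_2)$. This holds at $d=1$, where $J=0$, and at $d=p_2$ by (4). The derivative $J'(d)=A(d)+(\alpha(d)-\beta(d))/d$ has slope $\beta(d)/d^2>0$ on each of the two intervals, and it jumps upwards at $p_1$. So $J$ is convex, and the bound holds on all of $[1,p_2]$. ∎

**Remark 1.** The proof uses only monotonicity and (1). It therefore also applies when states are independent random sets, $\vee$ is union, and $f$ is a monotone submodular set function. This includes stochastic maximum coverage, and influence maximization on graphs in which no node has both incoming and outgoing edges.

## 3 The Limits of the Non-adaptive Greedy Algorithm

We now show that the guarantee of Theorem 1 cannot be raised to $1-\frac1e$.

**Theorem 2.** *For every $\epsilon>0$ there is an instance of SMSM with states in $\{0,1\}$ on which, however ties are broken,*
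$$F(S_k)\le\Big(\frac{11e-2}{11e+16}+\epsilon\Big)OPT_A.$$

The instance has a small group of valuable random items, which both greedy and the adaptive policy select first. Their states tell the policy how to use the remaining budget, while greedy spends it on decoys.

**The Gadget.** Fix an integer $r\ge2$ and a set $P$ of $r^2$ elements. Let $\mathcal A$ be the family of $r$-element subsets of $P$, which we regard as further elements. Write $y_+:=\max\{y,0\}$, and define $g(y):=25-(5-y)_+^2$ and $\gamma(Y):=g(|Y|/r)$. For $Y\subseteq P$ and $X\subseteq\mathcal A$, let
$$b(Y,X):=\begin{cases}\gamma(Y)&\text{if }X=\emptyset,\\ 27-\gamma(Y\cup A)+\gamma(Y)&\text{if }X=\{A\},\\ 27&\text{if }|X|\ge2.\end{cases}$$

**Lemma 4.** *The function $b$ is monotone and submodular on the subsets of $P\cup\mathcal A$.*

Now let $Y$ contain each element of $P$ independently with probability $1/r$, and define
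$$a_r:=\mathbb E[b(Y,\emptyset)],\qquad d_r:=\mathbb E[b(Y,\{A\})-b(Y,\emptyset)],\qquad o_r:=\mathbb E\big[\max_{A'\in\mathcal A}b(Y,\{A'\})\big].$$
By symmetry, $d_r$ is the same for every fixed $A\in\mathcal A$.

**Lemma 5.** *As $r\to\infty$, we have $a_r\to9$, $d_r\to11$ and $o_r\to27$.*

In the limit, an element of $\mathcal A$ thus adds $18$ if it is chosen after seeing $Y$, and only $11$ if it is chosen beforehand.

### 3.1 Proof of Theorem 2

Fix $r$, let $k>r^2$, and put $\ell:=k-r^2$ and $d:=d_r+1/r$. There are three kinds of items:

* the elements of $P$, each with state $1$ with probability $1/r$ and state $0$ otherwise;
* the pairs $(A,j)\in\mathcal A\times[k]$, whose state is always $1$;
* the decoys $t\in[\ell]$, whose state is always $1$, with weights $v_t:=\frac d{k-1}\big(\frac k{k-1}\big)^{\ell-t}$.

Let $W:=\sum_tv_t$. Summing the geometric series gives
$$k\,v_t=d+\sum_{s\ge t}v_s,\qquad W=d\Big(\big(\tfrac k{k-1}\big)^\ell-1\Big)\to(e-1)d\quad\text{as }k\to\infty.\tag{5}$$
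Suppose that the positive coordinates of a vector are a set $Y\subseteq P$, a set $X$ of pairs, and a set $D$ of decoys. With $X_j:=\{A:(A,j)\in X\}$, define its value as
$$f:=\frac1k\sum_{j=1}^k\Big(b(Y,X_j)+\min\Big\{W,\ W|X_j|+\sum_{t\in D}v_t\Big\}\Big).$$
By Lemma 4, this is a sum of monotone submodular functions of the support, so it is a valid objective.

As long as greedy has selected only items of $P$, each remaining item of $P$ has gain at least $\frac1r(1-\frac1r)^{r^2}g(\frac1r)$. This is positive and does not depend on $k$, while every other item has gain $O(1/k)$. Hence, for large $k$, greedy first selects all of $P$.

Suppose that it has then selected the decoys $1,\dots,t-1$ and nothing else. The best remaining decoy is $t$, with gain $v_t$. Every pair has gain $(d_r+\sum_{s\ge t}v_s)/k$, which is less than $v_t$ by (5). By induction, greedy selects all $\ell$ decoys, and $F(S_k)=a_r+W$.

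An adaptive policy can select $P$, observe the set $Y$ of items in state $1$, choose $A$ maximizing $b(Y,\{A\})$, and select $(A,1),\dots,(A,\ell)$. Its value is at least $\frac\ell k(o_r+W)$. Therefore
$$\limsup_{k\to\infty}\frac{F(S_k)}{OPT_A}\le\frac{a_r+(e-1)d}{o_r+(e-1)d}.$$
By Lemma 5, the right side tends to $\frac{9+11(e-1)}{27+11(e-1)}=\frac{11e-2}{11e+16}$ as $r\to\infty$. ∎

## 4 Influence Maximization with Myopic Feedback: Preliminaries

**Independent Cascade Model.** We are given a directed graph $(V,E)$, a probability $p_e$ for each edge, and a budget $k\le|V|$. The *live-edge graph* $L\subseteq E$ contains each edge $e$ independently with probability $p_e$. The *tail* of an edge $(v,w)$ is $v$. For a node $z$, let $R_z(L)$ be the set of nodes that reach $z$ in $L$, including $z$ itself. A seed set $S$ *activates* $z$ if it meets $R_z(L)$. The *spread* $\sigma_L(S)$ is the number of activated nodes.

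**Adaptive Policies.** A policy selects $k$ distinct seeds one at a time. After selecting $v$, it observes which edges with tail $v$ belong to $L$. A *history* $\psi$ records the set $dom(\psi)$ of seeds selected so far and the corresponding observations, and $\pi(\psi)$ denotes the next seed of policy $\pi$. We write $OPT_A$ for the largest expected spread of a policy. It is attained by a deterministic one.

**Greedy Algorithms.** At each step, the *non-adaptive greedy algorithm* adds a node with the largest expected increase in spread. The *adaptive greedy algorithm* does the same with the expectation conditioned on its history. As in [8, 15], we assume that these expectations are evaluated exactly.

## 5 The Efficiency of the Greedy Algorithms under Myopic Feedback

Let $h(y):=1-y+y\ln y$, with $h(0)=1$. This function is positive and decreasing on $[0,1)$. Define $\rho$ by
$$\int_0^\rho\frac{dy}{h(y)}=1.$$
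Numerically, $\rho\approx0.4205$; the integral up to $0.42$ is approximately $0.9976$.

**Theorem 3.** *For every influence graph and every $k$, both the non-adaptive and the adaptive greedy algorithm have expected spread at least $\rho\cdot OPT_A$.*

Fix a deterministic optimal policy $\pi$. Let $x_v$ be the probability that it seeds $v$, and write $x(K):=\sum_{v\in K}x_v$. Fix a target $z$, and let $P_z$ be the probability that $\pi$ activates it, so that $OPT_A=\sum_zP_z$. We bound $P_z$ in terms of the distribution of $x(R_z(L))$, using the following two constructions.

**Budgeted Exploration.** Fix a number $\lambda\ge x_z$ and an order of the edges. Start from $K=\{z\}$ and repeat the following step as long as possible. Take the first untested edge $(v,w)$ such that
$$v\notin K,\qquad w\in K,\qquad x(K)+x_v\le\lambda,$$
test whether it belongs to $L$, and add $v$ to $K$ if it does.

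From now on, $K$ denotes the final set. The *boundary* $\partial$ is the set of untested edges $(v,w)$ with $v\notin K$ and $w\in K$. Every such edge has $x(K)+x_v>\lambda$, and $K\subseteq R_z(L)$. Hence
$$x(K)\le\min\{x(R_z(L)),\lambda\},\qquad L\cap\partial\ne\emptyset\ \Longrightarrow\ x(R_z(L))>\lambda.\tag{6}$$
We call a set of edges *fresh* in a random graph if its edges are present independently with their probabilities $p_e$. Conditioned on the transcript of the exploration, the untested edges are fresh in $L$.

**Spliced Live-edge Graph.** Let $\hat L$ be an independent copy of $L$, and let $O$ be the set of seeds that $\pi$ selects on $\hat L$. The *spliced graph* $T$ consists of the edges of $\hat L$ with tail in $O$ and the edges of $L$ with tail outside $O$. When run on $T$, the policy again selects $O$.

**Lemma 6.** *Condition on an event that depends only on $L$, and on $\pi$ reaching a history $\psi$ on $\hat L$. Let $J$ be a set of edges with tails outside $dom(\psi)$. If $J$ is fresh in $L$ under this conditioning, then it is fresh in $T$. The hypothesis is not needed for the edges of $J$ with tail $\pi(\psi)$.*

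In particular, $T$ is distributed as a live-edge graph, and $P_z=\mathbb P[O\cap R_z(T)\ne\emptyset]$.

### 5.1 From the Adaptive Policy to Reverse Reachable Sets

Let $\mathcal E$ be the event $T\cap\partial\neq\emptyset$. For $u\ne z$, let $\mathcal F_u$ be the event that $u\in O$ and $T$ contains a path from $u$ to $z$ with no other node in $O$. The next lemma is the central step. It lets us charge every activation outside $\mathcal E$ to the weight of $K$.

**Lemma 7.** *For every $u\ne z$, we have $\mathbb P[\mathcal F_u\setminus\mathcal E]\le x_u\cdot\mathbb P[u\in K]$.*

Summing over $u$ gives the first bound below, and averaging that bound over $\lambda$ gives the second.

**Lemma 8.** *For every $\lambda\ge0$, we have $P_z\le\mathbb P[x(R_z(L))>\lambda]+\mathbb E[\min\{x(R_z(L)),\lambda\}]$.*

**Lemma 9.** *For every $c>0$, we have $\mathbb E[\min\{x(R_z(L)),c\}]\ge(1-e^{-c})\,P_z$.*

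### 5.2 Proof of Theorem 3

Consider either greedy algorithm. Let $S_t$ be the set of its first $t$ seeds, which is random in the adaptive case. Put $GR(t):=\mathbb E[\sigma_L(S_t)]$ and $R_z:=R_z(L)$. For all $t<k$ and $c>0$,
$$\begin{aligned}
k\,\big(GR(t+1)-GR(t)\big)&\ge\sum_vx_v\,\mathbb E[\sigma_L(S_t\cup\{v\})-\sigma_L(S_t)]\\
&=\sum_z\mathbb E\big[x(R_z)\,\mathbf 1[R_z\cap S_t=\emptyset]\big]\\
&\ge\sum_z\Big(\mathbb E[\min\{x(R_z),c\}]-c\,\mathbb P[R_z\cap S_t\ne\emptyset]\Big)\\
&\ge(1-e^{-c})\,OPT_A-c\,GR(t).
\end{aligned}$$
The first line compares the greedy choice with a node drawn independently with probabilities $x_v/k$, as in [8]. The third line holds pointwise, and the fourth is Lemma 9.

Let $y_t:=GR(t)/OPT_A$. This sequence is non-decreasing, and we may assume $y_k<1$. Taking $c=\ln(1/y_t)$, or letting $c\to\infty$ if $y_t=0$, gives $y_{t+1}-y_t\ge h(y_t)/k$. Since $h$ is decreasing,
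$$\int_{y_t}^{y_{t+1}}\frac{dy}{h(y)}\ge\frac{y_{t+1}-y_t}{h(y_t)}\ge\frac1k.$$
Summing over $t$ gives $\int_0^{y_k}dy/h(y)\ge1$, that is, $y_k\ge\rho$. ∎

**Remark 2.** The analysis of influence maximization in [8] uses the claim that giving a new seed two chances to activate its neighbours at most doubles its marginal gain (Lemmas 6 and 11 of the arXiv version). The claim fails on the path $u\to v\to w$ with $p_{uv}=1$ and $p_{vw}=\frac12$. Given the seed $u$, the ordinary gain of $v$ is $0$, while its gain with two chances is $\frac14$. Our proof does not use this claim, and Theorem 3 shows that the factors $\frac12(1-\frac1e)$ and $1-\frac1{\sqrt e}$ stated in [8] are nevertheless valid.

## 6 Conclusions and Future Work

Against adaptive policies for SMSM, the non-adaptive greedy algorithm falls short of $1-\frac1e$ by an amount between $0.024$ and $0.055$. Its exact ratio remains open, both in general and for coverage functions. It would also be useful to have a deterministic algorithm, as simple as greedy, that attains $1-\frac1e$ without observing any state.

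Under myopic feedback, the ratios of both greedy algorithms now lie between $0.42$ and the upper bound $0.607$ of [15]. The proof of Lemma 8 takes a union bound over the seeds that reach the target, and accounting for their overlap is a possible way to narrow this interval.

## A Missing Proofs from Section 2

### Proof of Lemma 1

Let $Z=\hat\theta(U)$. By (1),
$$f(Z(T)\mid Y)\le\sum_{i\in T}\mathbf 1[i\in U]\,f(\hat\theta(\{i\})\mid Y).$$
The event $i\in U$ is determined by the states $\hat\theta_j$ with $j\ne i$, so it is independent of $(\hat\theta_i,Y)$. Taking expectations proves the claim. ∎

### Proof of Lemma 2

By (1) and monotonicity, every random vector $Y$ satisfies
$$\mathbb E[f(B\mid Y)]\ge\mathbb E[f(B\mid Y\vee C)]\ge OPT_A-\mathbb E[f(Y\vee C)].\tag{7}$$
For $s\in[0,1]$, let $T_s$ contain each $i\in S$ with probability $1-sx_i$, independently of everything else. Define the polynomials
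$$\varphi(s):=\mathbb E[f(\theta(T_s))],\qquad\chi(s):=\mathbb E[f(\theta(T_s)\vee C)].$$
Both expectations are multilinear in the inclusion probabilities. Differentiating $\chi$ and using (1),
$$-\chi'(s)=\sum_{i\in S}x_i\,\Delta\big(i\mid\theta(T_s\setminus\{i\})\vee C\big)\ge\mu.$$
As $\chi(0)=H$, we get $\chi(s)\le H-s\mu$. Next, by (1), Lemma 1 and (7), in this order,
$$\begin{aligned}
-\varphi'(s)&=\sum_{i\in S}x_i\,\Delta\big(i\mid\theta(T_s\setminus\{i\})\big)\ge\sum_{i\in S}x_i\,\Delta(i\mid\theta(T_s))\\
&\ge\mathbb E[f(B\mid\theta(T_s))]\ge OPT_A-\chi(s)\ge OPT_A-H+s\mu.
\end{aligned}$$
Integration gives $\varphi(0)-\varphi(1)\ge OPT_A-H+\mu/2$.

Finally, submodularity of $F$ gives $F(T)\ge\sum_{i\in T}\delta_i$ for every $T\subseteq S$. Hence $\varphi(1)\ge\sum_{i\in S}(1-x_i)\delta_i$. Since $\varphi(0)=\sum_{i\in S}\delta_i$, the claim follows. ∎

### Proof of Lemma 3

Let $B^1,\dots,B^m$ be the restrictions to $S$ of $m$ further independent runs. Put $Y_j:=\theta(S)\vee B^1\vee\dots\vee B^j$, with $Y_0=\theta(S)$. By (1) and Lemma 1,
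$$\mathbb E[f(Y_j\vee C)]\le H+\sum_{l=1}^j\mathbb E[f(B^l\mid\theta(S)\vee C)]\le H+j\mu.\tag{8}$$
The pairs $(B^{j+1},Y_j)$ and $(B,Y_j)$ have the same distribution. So (7) and (8) give
$$\mathbb E[f(Y_{j+1})]-\mathbb E[f(Y_j)]=\mathbb E[f(B\mid Y_j)]\ge OPT_A-H-j\mu.$$
Summing over $j=0,\dots,m-1$, and then using monotonicity and (8), we obtain
$$F(S)+m\,(OPT_A-H)-\frac{m(m-1)}2\,\mu\le\mathbb E[f(Y_m)]\le H+m\mu.$$
Rearranging proves the lemma. ∎

## B Missing Proofs from Section 3

### Proof of Lemma 4

The derivative $g'(y)=2(5-y)_+$ is non-negative, non-increasing and convex. The same therefore holds for $\eta(s):=g(\frac{s+1}r)-g(\frac sr)$. In particular, $\gamma$ is monotone and submodular. We check that each marginal gain of $b$ is non-negative and does not increase when $Y$ or $X$ grows.

*Adding $A\in\mathcal A\setminus X$.* The gain is $27-\gamma(Y\cup A)$ if $X=\emptyset$, it is $\gamma(Y\cup A')-\gamma(Y)$ if $X=\{A'\}$, and it is $0$ otherwise. Each expression is non-negative and non-increasing in $Y$. To see that the first is at least the second, put $y:=|Y|/r$ and $w:=5-y$. Then
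$$\gamma(Y\cup A)+\gamma(Y\cup A')-\gamma(Y)\le2g(y+1)-g(y)=25+w_+^2-2(w-1)_+^2\le27,$$
since $w_+^2-2(w-1)_+^2$ is at most $1$ for $w\le1$ and equals $2-(w-2)^2$ for $w\ge1$.

*Adding $i\in P\setminus Y$.* The gain does not increase with $X$, because this is the same second-difference condition as the gain of $A$ not increasing with $Y$. For fixed $X$, the gain equals

* $\eta(|Y|)$, if $X=\emptyset$, or if $X=\{A\}$ and $i\in A$;
* $\eta(|Y|)-\eta(|Y|+|A\setminus Y|)$, if $X=\{A\}$ and $i\notin A$;
* $0$, if $|X|\ge2$.

All three are non-negative, and the first and third are clearly non-increasing in $Y$. For the second, $\eta(s)-\eta(s+s')$ is non-increasing in $s$ by convexity and non-decreasing in $s'$ by monotonicity. When $Y$ grows, $s=|Y|$ increases and $s'=|A\setminus Y|$ does not. ∎

### Proof of Lemma 5

Fix $A\in\mathcal A$. The variables $|Y|$ and $|Y\setminus A|$ have means $r$ and $r-1$, and variances at most $r$. Hence $|Y|/r\to1$ and $|Y\cup A|/r\to2$ in $L^1$. Since $g$ is $10$-Lipschitz on $[0,\infty)$, we get
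$$a_r\to g(1)=9,\qquad d_r=27-\mathbb E[\gamma(Y\cup A)]\to27-g(2)=11.$$
For $o_r$, choose $A'\subseteq Y$ if $|Y|\ge r$, and $A'\supseteq Y$ otherwise. Then $b(Y,\{A'\})\ge27-10(1-|Y|/r)_+$. As $b\le27$, it follows that $27-10/\sqrt r\le o_r\le27$. ∎

## C Missing Proofs from Section 5

### Proof of Lemma 6

We work under the stated conditioning, which keeps $L$ and $\hat L$ independent. Let $L'$ agree with $L$ on the edges of $J$ that are assumed fresh, and sample all its other edges anew. Then $L'$ is a live-edge graph independent of $\hat L$. Let $T'$ be the spliced graph built from $\hat L$ and $L'$. It agrees with $T$ on $J$, because both take the edges with tail $\pi(\psi)$ from $\hat L$.

Given the complete history of $\pi$, the edges with tails outside $O$ are fresh in $\hat L$. Replacing them by those of $L'$ thus preserves the distribution. So $T'$ is distributed as $\hat L$ conditioned on $\psi$, and $J$ is fresh under that distribution. ∎

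### Proof of Lemma 7

Let $L^-$ be $L$ without the edges with tail $u$. Run the budgeted exploration on $L^-$. Let $K_0$ be its final set, $\partial_0$ its boundary, and $Q$ the set of tested edges with tail $u$. Note that $u\notin K_0$. The explorations of $L$ and $L^-$ coincide until an edge of $Q$ is found in $L$. Hence:

* if $L\cap Q\ne\emptyset$, then $u\in K$;
* if $L\cap Q=\emptyset$, then $K=K_0$ and $\partial=\partial_0$.

Condition on the transcript of the exploration of $L^-$. Condition also on $\pi$ reaching, on $\hat L$, a given history $\psi$ with $\pi(\psi)=u$. Let $J$ be the set of edges of $\partial_0$ with tails outside $dom(\psi)$. The sets $Q$ and $J$ are now fixed and disjoint. Their union is fresh in both $L$ and $\hat L$, and these two graphs remain independent. (The set $Q$ is fresh in $L$ because the transcript depends only on $L^-$.) Put
$$q:=1-\prod_{e\in Q}(1-p_e),\qquad s:=1-\prod_{e\in J}(1-p_e).$$
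Let $M$ consist of $L^-$ and the edges of $\hat L$ with tail $u$. We claim that
$$\mathcal F_u\ \text{ and }\ \hat L\cap Q=\emptyset\quad\Longrightarrow\quad J\cap T\cap M\ne\emptyset.\tag{9}$$
Indeed, the path given by $\mathcal F_u$ lies in both $T$ and $M$, since $u$ is its only node in $O$. It starts outside $K_0$ and ends in $K_0$, so it has an edge $(v,w)$ with $v\notin K_0$ and $w\in K_0$. If $v=u$, this edge lies in $\hat L$ and hence not in $Q$. If $v\ne u$, it lies in $L^-$, and testing it would have added $v$ to $K_0$. In both cases the edge is untested and $v\notin dom(\psi)$, which proves (9).

We bound the conditional probability of $\mathcal F_u\setminus\mathcal E$ by splitting it into four cases.

1. *Neither $L$ nor $\hat L$ meets $Q$.* Here $J\subseteq\partial_0=\partial$, so $\mathcal F_u$ implies $\mathcal E$ by (9). The contribution is $0$.
2. *Only $L$ meets $Q$.* By (9), $\mathcal F_u$ implies $M\cap J\ne\emptyset$. The latter event has probability $s$ and is independent of $(L\cap Q,\hat L\cap Q)$. The contribution is at most $q(1-q)s$.
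3. *Only $\hat L$ meets $Q$.* Again $J\subseteq\partial$, so outside $\mathcal E$ we have $T\cap J=\emptyset$. Also $T\cap Q=\hat L\cap Q\neq\emptyset$, since $u\in O$. After further conditioning on $L\cap Q=\emptyset$, Lemma 6 shows that $Q\cup J$ is fresh in $T$. The contribution is at most $(1-q)\,q\,(1-s)$.
4. *Both meet $Q$.* The contribution is at most $q^2$.

The four bounds add up to $q$, which is the conditional probability that $u\in K$ and does not depend on $\psi$. The events of reaching a history $\psi$ with $\pi(\psi)=u$ partition the event $u\in O$, and they are independent of $L$. Averaging over the histories and the transcripts gives $\mathbb P[\mathcal F_u\setminus\mathcal E]\le x_u\,\mathbb P[u\in K]$. ∎

### Proof of Lemma 8

If $\lambda<x_z$, the first term on the right is $1$, so assume $\lambda\ge x_z$. Suppose that $O$ activates $z$ in $T$ and $z\notin O$. Then $\mathcal F_u$ holds for the last seed $u$ on a path from $O$ to $z$. By Lemma 7, and since $z\in K$,
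$$P_z\le\mathbb P[\mathcal E]+x_z+\sum_{u\ne z}\mathbb P[\mathcal F_u\setminus\mathcal E]\le\mathbb P[\mathcal E]+\mathbb E[x(K)].$$
Conditioned on the transcript of the exploration of $L$, the set $\partial$ is fresh in $L$. By Lemma 6 with the empty history, it is also fresh in $T$. Hence $\mathbb P[\mathcal E]=\mathbb P[L\cap\partial\ne\emptyset]$, and (6) completes the proof. ∎

### Proof of Lemma 9

Draw $\lambda$ from $[0,c]$ with density $e^\lambda/(e^c-1)$, independently of $L$. For $0\le y\le c$,
$$\mathbb P[\lambda<y]+\mathbb E[\min\{y,\lambda\}]=\frac{e^y-1}{e^c-1}+\int_0^y\frac{e^c-e^s}{e^c-1}\,ds=\frac y{1-e^{-c}}.$$
For $y>c$, the left side has the same value as at $y=c$. Averaging Lemma 8 over $\lambda$ therefore gives
$$P_z\le\frac{\mathbb E[\min\{x(R_z(L)),c\}]}{1-e^{-c}}.\qquad∎$$
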